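# Bayesian Quantification of Solution Multiplicity for Semilinear Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a differential equation has several solutions, a Bayesian solver is expected to report them all through a multimodal posterior. This paper determines the mass that each solution receives as the mesh is refined. We treat semilinear elliptic problems $Lu=f(x,u)$ in dimension $d\le3$, where $f$ is smooth and obeys a one-sided bound, and all solutions are nondegenerate. A sufficiently smooth Gaussian prior of Sobolev type is conditioned on the equation at $N$ quasi-uniform nodes, exactly or with Gaussian mismatch. In one dimension every solution keeps a positive weight, given by a Fredholm determinant. In two dimensions the expectation fails: the posterior discards every solution that does not maximise $\int\partial_uf(x,u(x))\,dx$, at an explicit rate, for every prior in the class. In three dimensions we prove the same selection, at a faster rate, for stationary priors on regular periodic grids. For a planar Allen–Cahn problem with three solutions, only the unstable one survives, even if the prior is centred at a stable one. In the plane, joint inference over states and finitely many parameter values likewise selects the parameter without regard to the data. Finally, we give explicit corrections that remove the effect for $d\le3$. Under one of them the evidence converges to the number of solutions.

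**Keywords:** Bayesian Numerical Analysis, Gaussian Processes, Boundary Value Problems, Solution Multiplicity, Fredholm Determinants, Renormalisation.

## 1 Boundary Value Problems with Several Solutions

Steady states of nonlinear models are often not unique. A classical solver returns one of them, whereas a probabilistic solver returns a measure that could in principle charge them all. Whether it does so depends on how the posterior divides its mass between the solutions.

We consider the *Semilinear Boundary Value Problem*
$$Lu=f(x,u),\qquad x\in\mathcal D, \tag{1}$$
in dimension $d\in\{1,2,3\}$. In the *Dirichlet case*, $\mathcal D\subset\mathbb R^d$ is a bounded connected domain with smooth boundary, $L=-\Delta$, and $u=0$ on $\partial\mathcal D$. In the *periodic case*, $\mathcal D$ is the unit torus and $L=1-\Delta$. We write $K=L^{-1}$, abbreviate $f(\cdot,u(\cdot))$ to $f(u)$, and assume the following.

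**(A1)** $f\in C^\infty(\overline{\mathcal D}\times\mathbb R)$, and $\operatorname{sign}(z)f(x,z)\le C_0$ for a constant $C_0>0$.

**(A2)** Every solution $u$ is nondegenerate, meaning that $L-\partial_uf(\cdot,u)$ has trivial kernel.

Condition (A1) covers bounded nonlinearities and dissipative ones such as $\lambda u-u^3$. The functions $\pm C_0K1$ are super- and subsolutions, so a solution exists. By the maximum principle they also bound every solution. Elliptic regularity and (A2) then leave finitely many solutions $u_1,\dots,u_n$, all smooth. We put
$$V_i=\partial_uf(\cdot,u_i),\qquad T_i=\int_{\mathcal D}V_i\,dx,\qquad T_*=\max_iT_i .$$

### 1.1 Overview of Earlier Work

Chkrebtii et al. (2014) put forward solution multiplicity as a reason to solve differential equations probabilistically. Their shooting sampler produced a bimodal posterior for a Lane–Emden problem, from which they argued that a posterior can reveal how many solutions exist and where they lie. Cockayne et al. (2019) defined Bayesian solvers by exact conditioning. They computed a bimodal posterior for a Painlevé problem, and suggested that the curvature of the likelihood may differ between the modes. Cockayne et al. (2017) handled the Allen–Cahn equation by adding a solution index to the unknowns.

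Other work describes the posterior near one solution. Krämer and Hennig (2021) construct Gaussian approximations for boundary value problems. Chen et al. (2021) prove convergence of the posterior mode when the solution is unique, and Chen et al. (2025) analyse Gaussian measures conditioned on a fixed set of nonlinear observations. Gaudlitz and Wang (2026) prove Bernstein–von Mises theorems for Bayesian solvers. We know of no earlier result that identifies the limiting weights of different solutions.

Our proofs borrow several ideas. The localisation argument follows van der Vaart and van Zanten (2008), and the change of variables is of Kac–Rice type (Azaïs and Wschebor, 2009). Regularised determinants appear in nonlinear transformations of Gaussian measures (Ramer, 1974) and in elliptic stochastic equations (Albeverio et al., 2020). Subtracting a divergent trace is familiar from quantum field theory. Lassas and Siltanen (2004) found a different failure of Bayesian inference under mesh refinement, caused by total variation priors.

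### 1.2 Contributions

Under (A1), (A2) and the conditions on the prior and nodes in Section 2, we compute the mass of each solution up to a factor $1+o(1)$. The formula contains a discrete trace that converges for $d=1$ and grows logarithmically for $d=2$. The one-dimensional experiments above therefore do not indicate what happens for partial differential equations. With exact conditioning in the plane, the solution $u_i$ has posterior probability of order
$$N^{-(T_*-T_i)/(4\pi)} .$$
The exponent involves neither the prior nor the arrangement of the nodes. We derive the consequences for parameter inference, and construct corrected posteriors that retain all solutions for $d\le3$.

### 1.3 Structure of the Paper

Section 2 defines the solver and Section 3 states the main results. Section 4 gives the corrections, Section 5 treats the inverse problem, and Section 6 provides examples. Section 7 discusses the scope of the results. All proofs are in the Appendix.

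## 2 Gaussian Prior Measure and Conditioning on the Model

Fix an integer $s\ge2d$.

**(A3)** The prior $\Pi$ is a centred Gaussian measure. Its Cameron–Martin space $U$ is $H^{s+2}(\mathcal D)\cap H^1_0(\mathcal D)$ in the Dirichlet case and $H^{s+2}(\mathcal D)$ in the periodic case, with any equivalent Hilbert norm.

One example is a Matérn field of Sobolev order $s+2$ conditioned to vanish on the boundary. Another is $u=Kg$, with $g$ a Matérn field of Sobolev order $s$. Draws from $\Pi$ lie in $C^2(\overline{\mathcal D})\cap H^s(\mathcal D)$.

A smooth prior mean $m$, which may carry nonzero boundary data, is handled by replacing $f(x,z)$ with $f(x,m(x)+z)-Lm(x)$. This preserves (A1), (A2) and the $V_i$.

The solver evaluates the residual at nodes $X=(x_1,\dots,x_N)$,
$$r(u)=\big(Lu(x_j)-f(x_j,u(x_j))\big)_{j\le N}.$$
It conditions on $r(u)+\delta\xi=0$, where $\xi\sim\mathcal N(0,I_N)$ is independent of $u$ and $\delta=\delta_N\ge0$ is the mismatch scale.

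**(A4)** Let $h=N^{-1/d}$. For a constant $C_1$, every point of $\mathcal D$ is within $C_1h$ of a node, and the nodes are at least $h/C_1$ from each other and from the boundary. The *resolution*
$$\ell=\big(h^s+\delta N^{-1/2}\big)^{1/s}$$
tends to zero as $N\to\infty$.

Both exact conditioning, where $\ell=h$, and a fixed $\delta>0$ are allowed.

Put $z=u(X)$, $a=Lu(X)+\delta\xi$ and $F(z)=(f(x_j,z_j))_{j\le N}$. The Gaussian vector $(z,a)$ is nondegenerate because $U\supset C_c^\infty(\mathcal D)$. Let $p(z,a)$ be its density and $\varphi$ the density of $a$. Using the usual Gaussian conditional laws, define
$$\mu_N(B)=\frac1{\varphi(0)}\int_{\mathbb R^N}p\big(z,F(z)\big)\,\mathbb P\big(u\in B\mid z,\ a=F(z)\big)\,dz . \tag{2}$$
The posterior $\Pi_N$ is $\mu_N$ divided by its total mass. That mass is the evidence for (1) relative to the equation $Lu=0$.

For $\delta>0$, Bayes' rule gives
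$$\Pi_N(du)\propto\exp\{-|r(u)|^2/(2\delta^2)\}\,\Pi(du).$$
For $\delta=0$, $\Pi_N$ is the limit of these measures as $\delta\downarrow0$, and is the exact Bayesian solver in the sense of Cockayne et al. (2019).

Below, $c$, $C$ and the constants implied by $\lesssim$ and $\asymp$ are positive and independent of $N$. Inequalities are asserted for large $N$, and weak convergence is on $C(\overline{\mathcal D})$.

## 3 Limiting Posterior Weights for Multiple Solutions

Let $K_N$ be the $N\times N$ matrix defined by $\mathbb E[z\mid a]=K_Na$ under the prior. It is the solver's discrete Green's function and does not depend on $f$. Define
$$t_N(V)=\sum_{j=1}^N(K_N)_{jj}V(x_j),\qquad \alpha_i=\frac{\exp(-\frac12\|u_i\|_U^2)}{|\det_2(I-KV_i)|}.$$
Here $V_i$ acts by multiplication, and $\det_2(I-A)=\prod_k(1-\nu_k)e^{\nu_k}$, the product running over the eigenvalues of the Hilbert–Schmidt operator $A$. By (A2), $0<\alpha_i<\infty$.

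Let $O_1,\dots,O_n$ be any fixed disjoint open balls in the supremum norm, centred at $u_1,\dots,u_n$.

**Theorem 3.1** (Weights)**.** *Under (A1)–(A4), $|t_N(V_i)|\lesssim\ell^{-d/2}$ and*
$$\mu_N(O_i)=\big(\alpha_i+o(1)\big)\,e^{t_N(V_i)},\qquad i=1,\dots,n.$$
*The complement of $\bigcup_iO_i$ has $\mu_N$-mass at most $\exp(-c\,\ell^{-6d/5})$.*

**Theorem 3.2** (Selection)**.** *Assume (A1)–(A4).*

*(i) If $d=1$, then $\Pi_N$ converges weakly to a measure on $\{u_1,\dots,u_n\}$. The weight of $u_i$ is positive and proportional to*
$$\frac{\exp(-\frac12\|u_i\|_U^2)}{|\det(I-KV_i)|},$$
*where $\det$ is the Fredholm determinant.*

*(ii) If $d=2$, then*
$$\Pi_N(O_i)\asymp\ell^{(T_*-T_i)/(2\pi)}.$$
*This is of order $N^{-(T_*-T_i)/(4\pi)}$ for $\delta=0$, and $N^{-(T_*-T_i)/(4\pi s)}$ for fixed $\delta>0$.*

*(iii) If $d=3$, the problem is periodic, the prior is stationary and the nodes form the regular grid, then $\operatorname{tr}K_N\asymp\ell^{-1}$ and*
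$$\Pi_N(O_i)\asymp\exp\{-(T_*-T_i)\operatorname{tr}K_N\}.$$

On $\mathcal D=(0,1)$, the determinant in (i) equals $y(1)$, where $y''+V_iy=0$, $y(0)=0$ and $y'(0)=1$ (Gel'fand and Yaglom, 1960). It is thus the derivative of the shooting map at $u_i$.

An informal calculation explains the role of dimension. Suppose that $V_i$ is a constant $V$, and let $\lambda_k$ be the eigenvalues of $L$. Enforcing the linearised equation in the $k$th eigenmode contributes a relative volume $|1-V/\lambda_k|^{-1}$. These factors tend to one, but their product behaves like $\exp(V\sum_k\lambda_k^{-1})$. The sum diverges exactly when $d\ge2$.

## 4 Renormalised Posterior Measures

The divergence can be removed without knowing the solutions. Let $\bar z_j$ be $u(x_j)$ clipped to $[-\bar u,\bar u]$, where $\bar u=1+C_0\|K1\|_\infty$. Let $W$ be the diagonal matrix with entries $\partial_uf(x_j,\bar z_j)$, and let $q=F(z)^\top\operatorname{Cov}(a)^{-1}F(z)$. Define two functions of the nodal values,
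$$\Gamma_N^{(1)}(u)=e^{-\operatorname{tr}(K_NW)},\qquad \Gamma_N^{(2)}(u)=|\det(I-K_NW)|\,e^{\frac12\min(q,\ \ell^{-d/2})}.$$

**Theorem 4.1** (Renormalisation)**.** *Under (A1)–(A4), the following limits hold weakly, where $\delta_{u_i}$ is the point mass at $u_i$:*
$$\Gamma_N^{(1)}\mu_N\to\sum_{i=1}^n\alpha_i\,\delta_{u_i},\qquad \Gamma_N^{(2)}\mu_N\to\sum_{i=1}^n\delta_{u_i}.$$
*In particular, $\int\Gamma_N^{(2)}d\mu_N$ converges to the number of solutions.*

The theorem includes scattered nodes and Dirichlet problems in three dimensions. Once the diagonal of $K_N$ is stored, the first correction costs $O(N)$ operations per evaluation. The second requires a determinant, and its limit is free of the prior as well as the mesh.

## 5 Posterior Inference for the Inverse Problem

Let $\theta$ range over a finite set, with prior weights $\pi(\theta)>0$. Suppose that each $f_\theta$ satisfies (A1) and (A2), and that $\Pi$, $X$ and $\delta$ are common to all $\theta$. Fix data $y$ whose likelihood $p(y\mid u,\theta)$ is positive, bounded and continuous in $u\in C(\overline{\mathcal D})$. There are two natural posteriors,
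$$\pi_N^{\rm hier}(\theta)\propto\pi(\theta)\!\int p(y\mid u,\theta)\,\Pi_N^\theta(du),\qquad \pi_N^{\rm joint}(\theta)\propto\pi(\theta)\!\int p(y\mid u,\theta)\,\mu_N^\theta(du).$$
The first uses the solver as a layer of a hierarchical model, as in Chkrebtii et al. (2014). The second conditions $(\theta,u)$ on the residuals and data together, as Yang et al. (2021) do with neural network priors.

**Corollary 5.1** (Inverse problem)**.** *Assume also (A3) and (A4). For (a) and (b), suppose that the setting is that of Theorem 3.2(ii) or (iii).*

*(a) If, for each $\theta$, a single solution $u_*^\theta$ attains $T_*(\theta)$, then $\pi_N^{\rm hier}$ converges to the distribution proportional to $\pi(\theta)\,p(y\mid u_*^\theta,\theta)$.*

*(b) Whatever the data, $\pi_N^{\rm joint}$ concentrates on the maximisers of $\theta\mapsto T_*(\theta)$.*

*(c) If $\mu_N^\theta$ is multiplied by its correction $\Gamma_N^{(2)}$, then $\pi_N^{\rm joint}$ converges to the distribution proportional to $\pi(\theta)\sum_ip(y\mid u_i^\theta,\theta)$. When solutions are unique, this is the exact posterior.*

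## 6 Forward and Inverse Problem Examples

### 6.1 Loss of the Stable States of the Allen–Cahn Equation

Consider $-\Delta u=\lambda u-u^3$ on a smooth planar domain, with zero boundary values and $\lambda_1<\lambda<\lambda_2$. There are exactly three solutions, $0$ and $\pm u_+$ with $u_+>0$ (Ambrosetti and Mancini, 1979).

The zero solution is nondegenerate and unstable. Since $u_+$ is the ground state of $-\Delta+u_+^2-\lambda$, with eigenvalue zero, the linearisation $-\Delta+3u_+^2-\lambda$ is positive definite. Hence $\pm u_+$ are nondegenerate and stable.

Here $\partial_uf=\lambda-3u^2$. Under exact conditioning, each stable state therefore has posterior probability of order
$$N^{-3\|u_+\|_{L^2}^2/(4\pi)},$$
and the posterior converges to the unstable state.

This remains true when the prior mean is $u_+$ itself. In that case $u_+$ has zero residual and zero prior penalty, so it is exactly the posterior mode on every mesh. A computation of the mode would give no sign that the mass is elsewhere.

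If $\lambda$ is unknown within a finite subset of $(\lambda_1,\lambda_2)$, and the likelihood depends only on $u$, then Corollary 5.1(a) shows that the hierarchical posterior for $\lambda$ converges to its prior.

### 6.2 Inference of an Absorption Coefficient

The problem $-\Delta u+\theta u=g$, with $g$ smooth and $\theta\ge0$, is linear and uniquely solvable. Here $T_*(\theta)=-\theta|\mathcal D|$. In the plane, joint conditioning therefore selects the smallest candidate value of $\theta$ as the mesh is refined, whatever was observed. The correction $\Gamma_N^{(2)}$ restores the exact posterior.

## 7 Discussion

For the problems considered, the posterior always concentrates on true solutions. In one dimension it also retains all of them. In the plane it retains only the maximisers of $T_i$, and a positive mismatch variance does not prevent this.

The results concern the conditional measure (2), and do not analyse the sequential sampler of Chkrebtii et al. (2014). They exclude squared exponential priors, degenerate solutions, and focusing nonlinearities such as the Lane–Emden power, which violates (A1). For general three-dimensional designs, Theorems 3.1 and 4.1 apply, but we have not determined the asymptotics of $t_N$. In Section 5 the data are fixed while the mesh is refined. Joint limits in the data and the mesh remain to be studied.

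## 8 Appendix

### 8.1 Standard Results

We use the Sobolev embedding and interpolation inequalities, together with the following facts.

**(F1)** For integers $t\ge0$, $K$ maps $H^t$ isomorphically onto the functions in $H^{t+2}$ that satisfy the boundary condition. The $k$th singular value of the embedding $H^{t+j}\to H^t$ is $O(k^{-j/d})$. Since $d\le3$, $K$ is thus Hilbert–Schmidt on $L^2$ and on $H^s$. The space $H^s$ is an algebra on which $w\mapsto f(w)$ is smooth. Moser's inequality gives $\|f(w)\|_{H^t}\le C(1+\|w\|_{H^t})$, with $C$ depending on a bound for $\|w\|_\infty$ (Taylor, 2011; Edmunds and Triebel, 1996).

**(F2)** Under (A4), $\|g\|_{L^2}\lesssim h^s\|g\|_{H^s}+N^{-1/2}|g(X)|$, where $|\cdot|$ is the Euclidean norm (Arcangéli et al., 2007).

**(F3)** The unit ball of $H^{s+2}$ has metric entropy $O(\varepsilon^{-d/s})$ in $C^2$ (Edmunds and Triebel, 1996). By Li and Linde (1999), it follows that $-\log\Pi(\|u\|_{C^2}\le\varepsilon)\lesssim\varepsilon^{-2d/(2s-d)}$.

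**(F4)** Let $\gamma$ be a centred Gaussian measure with Cameron–Martin norm $\|\cdot\|_\gamma$ and unit ball $\mathcal B$. For closed symmetric convex sets $B,B'$,
$$\gamma(B\cap B')\ge\gamma(B)\gamma(B'),\qquad \gamma(g+B)\ge e^{-\|g\|_\gamma^2/2}\gamma(B),$$
$$\gamma(B+M\mathcal B)\ge\Phi\big(\Phi^{-1}(\gamma(B))+M\big),$$
where $\Phi$ is the standard normal distribution function. Decreasing the covariance does not decrease $\gamma(B)$ (Royen, 2014; Bogachev, 1998).

**(F5)** The map $A\mapsto\det_2(I-A)$ is continuous in Hilbert–Schmidt norm and vanishes only when $I-A$ is not invertible. For trace class $A$, $\det(I-A)=\det_2(I-A)e^{-\operatorname{tr}A}$ (Simon, 2005, Chapter 9).

**(F6)** The kernel $p_t$ of $e^{-tL}$ satisfies $p_t(x,x)\lesssim t^{-d/2}$ for $t\le1$, and decays exponentially as $t\to\infty$. For $d=2$ and $t\le1$, $\int|p_t(x,x)-(4\pi t)^{-1}|\,dx\lesssim t^{-1/2}$. This is the principle of not feeling the boundary (Kac, 1966).

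### 8.2 Linear Estimates

The first lemma shows that the prior already contains a small mismatch term. This lets us treat $\delta=0$ and $\delta>0$ together.

**Lemma 8.1** (Splitting)**.** *A draw from $\Pi$ can be written as $u=v+\sum_jb_j\chi_j$, with the following properties.*

1. *The $\chi_j$ have disjoint supports and $\|\chi_j\|_\infty\lesssim h^2$.*
2. *$b\sim\mathcal N(0,\beta^2I_N)$ with $\beta\asymp h^{s-d/2}$.*
3. *$v$ is a centred Gaussian field, independent of $b$, with covariance between $3/4$ and $1$ times that of $u$.*
4. *$u(X)=v(X)$ and $Lu(X)=Lv(X)+b$.*

*Put $\sigma^2=\beta^2+\delta^2\asymp N\ell^{2s}$. Under the posterior, $v$ has density proportional to $\exp\{-|r(v)|^2/(2\sigma^2)\}$ relative to its prior. Given $v$, the vector $b$ is Gaussian with mean $-\beta^2r(v)/\sigma^2$ and covariance at most $\beta^2I_N$.*

*Proof.* Take a smooth $\chi$ supported in the ball of radius $1/(3C_1)$ and equal to $-|x|^2/(2d)$ near the origin. Put $\chi_j(x)=h^2\chi((x-x_j)/h)$. Then $\chi_j(X)=0$, and $L\chi_j(X)$ is the $j$th unit vector. Scaling gives $\|\sum_jb_j\chi_j\|_U\le Ch^{d/2-s}|b|$.

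With $\beta=h^{s-d/2}/(2C)$, the covariance of $\sum_jb_j\chi_j$ is at most a quarter of that of $u$. Let $v$ have the remaining covariance.

Now $z=v(X)$ and $a=Lv(X)+(b+\delta\xi)$, where the last term is $\mathcal N(0,\sigma^2I_N)$ and independent of $v$. Apply Bayes' rule given $z$, set $a=F(z)$, and integrate over $z$ as in (2). This gives the stated law of $v$. The law of $b$ is its conditional law given $b+\delta\xi=-r(v)$. □

This representation also shows that $\mu_N$ is finite and weakly continuous in $\delta\ge0$.

Let $H$ be $H^s(\mathcal D)$ with the equivalent norm $\|g\|_H=\|Kg\|_U$. It is the Cameron–Martin space of $Lu$. Let $R:H\to\mathbb R^N$ be evaluation at the nodes, and put
$$\Sigma=RR^*,\qquad J=R^*(\Sigma+\delta^2I)^{-1},\qquad S=JR,\qquad P=R^*\Sigma^{-1}R .$$
Then $0\le S\le I$ on $H$. The operator $P$ is an orthogonal projection with $RP=R$, and $Pu$ depends only on $u(X)$. Gaussian regression gives $\operatorname{Cov}(a)=\Sigma+\delta^2I$ and
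$$u=KJa+\rho,\qquad K_N=RKJ, \tag{3}$$
where $\rho$ is centred Gaussian, independent of $a$, with covariance $K(I-S)K^*$ on $H$.

**Lemma 8.2** (Smoothing)**.**

*(a) $\|(I-S)^{1/2}g\|_{L^2}\lesssim\ell^s\|g\|_H$ and $\|(I-P)g\|_{L^2}\lesssim h^s\|g\|_H$.*

*(b) $S$ and $P$ converge strongly to $I$ on $H$, while $KS$ and $PKS$ converge to $K$ in Hilbert–Schmidt norm. Also $\mathbb E\|\rho\|_H^2\to0$ and $\mathbb E\|P\rho\|_{L^2}^2\lesssim\ell^{2s}$.*

*(c) As a map into $L^2$, $J$ has Hilbert–Schmidt norm $O(N^{-1/2}\ell^{-d/2})$. The trace norm of $K_N$ is $O(\ell^{-d/2})$. Hence $|t_N(V)|\lesssim\ell^{-d/2}\|V\|_\infty$.*

*Proof.* (a) The bound for $P$, which is also the case $\delta=0$, follows from (F2) and $R(I-P)=0$. For $\delta>0$ we have $I-S=(I+\delta^{-2}R^*R)^{-1}$. Thus $w=(I-S)^{1/2}g$ satisfies $\|w\|_H^2+\delta^{-2}|Rw|^2=\|g\|_H^2$, and (F2) applies again.

(b) By (a), $(I-S)g$ tends to zero in $L^2$. It is bounded in $H$, so it tends to zero weakly in $H$. Hence $\|(I-S)^{1/2}g\|_H^2=\langle g,(I-S)g\rangle_H\to0$. The same holds for $P$. Since $K$ is Hilbert–Schmidt and $S,P$ are self-adjoint contractions, the stated operator limits follow, as does $\mathbb E\|\rho\|_H^2\to0$.

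Since $K$ is Hilbert–Schmidt on $L^2$, part (a) gives $\mathbb E\|\rho\|_{L^2}^2\lesssim\ell^{2s}$. Finally, $\|P\rho\|_{L^2}\le\|\rho\|_{L^2}+Ch^s\|\rho\|_H$.

(c) Lemma 8.1 gives $\Sigma+\delta^2I\ge\sigma^2I$, so $\|Ja\|_H\le|a|/\sigma$. Also $|RJa|\le|a|$, and (F2) yields $\|Ja\|_{L^2}\lesssim N^{-1/2}|a|$. By (F1), the $k$th singular value of $J:\mathbb R^N\to L^2$ is therefore at most
$$CN^{-1/2}\min\big(1,\ \ell^{-s}k^{-s/d}\big).$$
Summing squares proves the first claim.

The map $K:L^2\to C(\overline{\mathcal D})$ is bounded, so $RK:L^2\to\mathbb R^N$ has Hilbert–Schmidt norm $O(N^{1/2})$. The product of these two Hilbert–Schmidt norms bounds the trace norm of $K_N$, which in turn bounds $\sum_j|(K_N)_{jj}|$. □

### 8.3 Localisation of the Posterior

**Lemma 8.3** (Localisation)**.** *Fix $\eta>0$. Outside a set of posterior probability at most $\exp(-c\,\ell^{-6d/5})$, there is an $i$ for which $\|P(u-u_i)\|_H<\eta$ and $\|u-u_i\|_\infty<\eta$.*

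*Proof. Step 1: a set of high probability.* Put $\varepsilon=\ell^{s-d/2}$ and $M=\ell^{-3d/5}$. Choose $\eta_N\to0$ so slowly that $\Pi(\|u\|_H\le\eta_N)\ge\exp(-\ell^{-d})$. Let
$$B=\{w:\ \|w\|_{C^2}\le\varepsilon,\ \|w\|_H\le\eta_N\}.$$
By (F3) and (F4), the events $v\in B$ and $v\in u_1+B$ both have prior probability at least $\exp(-C\ell^{-d})$. On the second event $|r(v)|\lesssim N^{1/2}\varepsilon$, so $|r(v)|^2/\sigma^2\lesssim\ell^{-d}$. Consequently
$$\mathbb E\exp\{-|r(v)|^2/(2\sigma^2)\}\ge\exp(-C\ell^{-d}).$$

Since $M^2\ell^d\to\infty$, (F4) shows that $v\in B+\{\|w\|_U\le M\}$ with prior probability at least $1-e^{-M^2/4}$. By Lemma 8.1, with posterior probability at least $1-e^{-M^2/8}$ we have
$$v=v_1+v_2,\qquad \|v_1\|_U\le M,\qquad v_2\in B,\qquad |r(v)|\le\sigma M. \tag{4}$$
The next two steps show that every sequence satisfying (4) approaches the solution set in $H$.

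*Step 2: a uniform bound.* By (A4), for a sufficiently large constant $C$, every ball of radius $C\ell$ centred in $\overline{\mathcal D}$ contains at least $cN\ell^d$ nodes. By (4), it contains a node $x_j$ with
$$|r_j(v)|\lesssim\ell^{s-d/2}M=o(1). \tag{5}$$
Let $\omega=1+C'\ell\|v_1\|_{C^3}$, where $C'$ is so large that $v_1$ and $Lv_1$ vary by at most $\omega-1$ on such balls.

Suppose that $v_1-(C_0+\omega)K1$ has a maximum exceeding $\omega$, at $x_*$. Then $x_*$ is an interior point, $v_1(x_*)>\omega$, and $Lv_1(x_*)\ge C_0+\omega$. At a nearby node satisfying (5), we get $v_1(x_j)>1$ and $Lv_1(x_j)\ge C_0+1$. Hence $v(x_j)>0$, and (A1) gives $r_j(v)\ge1-C\varepsilon$. This contradicts (5).

The same argument applies to $-v_1$, so
$$\|v_1\|_\infty\lesssim1+\ell\|v_1\|_{C^3}.$$
Take $k=3,4,6$ for $d=1,2,3$ respectively. Then $U$ embeds in $C^k$, and interpolation gives
$$\ell\|v_1\|_{C^3}\lesssim\ell M^{3/k}\|v_1\|_\infty^{1-3/k}\le\ell^{1/10}\|v_1\|_\infty^{1-3/k}.$$
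Therefore $\|v_1\|_\infty\lesssim1$.

*Step 3: compactness.* Let $g=Lv_1-f(v_1)$. Moser's inequality gives $\|g\|_H\lesssim M$. Also
$$|g(X)|\le|r(v)|+CN^{1/2}\varepsilon\lesssim N^{1/2}\ell^sM.$$
By (F2), $\|g\|_{L^2}\lesssim\ell^sM$. Interpolation gives $\|g\|_{H^{s-2}}\lesssim\ell^2M$, which tends to zero because $d\le3$. Thus
$$v_1=Kf(v_1)+Kg,\qquad\|Kg\|_H\to0.$$

By (F1), $\|v_1\|_{H^s}\lesssim1+\|v_1\|_{H^{s-2}}$. Interpolating between $L^2$ and $H^s$ and using Step 2 shows that $v_1$ is bounded in $H$. Since $K$ is compact, the sequence $v_1$ is relatively compact in $H$, and each limit point solves $u=Kf(u)$. Hence $\min_i\|v-u_i\|_H\to0$, uniformly over (4).

*Step 4: return to $u$.* We have $Pu=Pv$ and $\|u-v\|_\infty\lesssim h^2\max_j|b_j|$. On (4), the conditional mean of $b$ has norm at most $\beta M=o(1)$. Thus $\max_j|b_j|\le1$, except with conditional probability at most $2N\exp(-ch^{d-2s})\le e^{-M^2}$. □

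### 8.4 The Mass Near a Solution

Write $V(w)=\partial_uf(\cdot,w)$ and $G_i=\{u:\|P(u-u_i)\|_H<\eta\}$.

**Lemma 8.4** (Local mass)**.** *For every sufficiently small fixed $\eta>0$,*
$$e^{-t_N(V_i)}\mu_N(G_i)\to\alpha_i,\qquad\int_{G_i}\Gamma_N^{(1)}d\mu_N\to\alpha_i,\qquad\int_{G_i}\Gamma_N^{(2)}d\mu_N\to1 .$$

*Proof. Step 1: local inversion.* By (A2) and the Fredholm alternative, $I-KV_i$ is invertible on $H$ and on $L^2$. Elliptic regularity shows that $KV_i$ has the same nonzero eigenvalues, with multiplicities, on both spaces.

Let $H_N=PH$, and let $B_i$ be the open ball of radius $\eta$ about $Pu_i$ in $H_N$. Define
$$\Psi_N(w)=w-PKSf(w),\qquad w\in H_N .$$
Under the isomorphism $R:H_N\to\mathbb R^N$, this is the map $z\mapsto z-K_NF(z)$.

By Lemma 8.2(b), $I-PKSV_i$ has inverse bounded by a constant $C_2$ on $H$, and hence on its invariant subspace $H_N$. For small $\eta$, the derivative of $\Psi_N$ on $B_i$ is within $1/(2C_2)$ of this operator. By the contraction principle, $\Psi_N$ is a diffeomorphism from $B_i$ onto its image, with $2C_2$-Lipschitz inverse. The image contains the open ball of radius $\eta/(2C_2)$ about $\Psi_N(Pu_i)$ in $H_N$.

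Now $\Psi_N(Pu_i)\to0$, and $P\rho\to0$ in probability in $H$. The event $A_N=\{P\rho\in\Psi_N(B_i)\}$ therefore has probability tending to one. Put $w=\Psi_N^{-1}(P\rho)$ on $A_N$, and $w=u_i$ otherwise. Then $w\to u_i$ in probability in $H$.

*Step 2: change of variables.* By (3), $p(z,a)=\varphi(a)\psi(z-K_Na)$, where $\psi$ is the density of $R\rho$. For $z=Rw$,
$$\frac{\varphi(F(z))}{\varphi(0)}=e^{-q/2},\qquad q=\langle f(w),Sf(w)\rangle_H .$$
The Jacobian of $z\mapsto z-K_NF(z)$ is $\det(I-RKJD)$, where $D$ is the diagonal matrix of nodal values of $V(w)$. Since $DR=RV(w)$, cyclicity shows that it equals $\det(I-KSV(w))$, and that $\operatorname{tr}KSV(w)=t_N(V(w))$.

Changing variables in (2) and using (F5), we obtain the exact identity
$$\mu_N(G_i)=\mathbb E\left[\mathbf 1_{A_N}\,\frac{\exp\{-\frac12\langle f(w),Sf(w)\rangle_H\}}{|\det_2(I-KSV(w))|}\;e^{t_N(V(w))}\right]. \tag{6}$$
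For small $\eta$, the fraction is uniformly bounded, by Lemma 8.2(b) and (F5). It converges in probability to $\alpha_i$, because $\|f(u_i)\|_H=\|u_i\|_U$.

On $G_i$, the clipping in $W$ and the minimum in $\Gamma_N^{(2)}$ are inactive for small $\eta$ and large $N$. Inserting $\Gamma_N^{(1)}$ in the calculation cancels the last factor of (6). Inserting $\Gamma_N^{(2)}$ leaves $\mathbb P(A_N)$. This proves the second and third limits.

*Step 3: the random trace.* On $A_N$,
$$w-Kf(w)=(P-I)KSf(w)+K(S-I)f(w)+P\rho .$$
By Lemma 8.2(a), the right side has $L^2$ norm at most $C\ell^s(1+Y)$, where $Y=\ell^{-s}\|P\rho\|_{L^2}$. The left side equals $(I-KV_i)(w-u_i)$ plus a remainder of $L^2$ norm at most $C\eta\|w-u_i\|_{L^2}$. For small $\eta$, it follows that
$$\|w-u_i\|_{L^2}\lesssim\ell^s(1+Y).$$
Since $\|w-u_i\|_H$ is bounded, interpolation gives $\|w-u_i\|_\infty\lesssim\ell^{s-d/2}(1+Y)$. Lemma 8.2(c) then yields
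$$|t_N(V(w))-t_N(V_i)|\lesssim\ell^{s-d}(1+Y).$$

The variable $Y$ is the norm of a centred Gaussian element, and $\mathbb EY^2$ is bounded by Lemma 8.2(b). Its exponential moments of each fixed order are thus bounded uniformly in $N$. Since $s>d$, the variables $\exp\{t_N(V(w))-t_N(V_i)\}$ are uniformly integrable and tend to one in probability. The first limit follows from (6). □

*Proof of Theorems 3.1 and 4.1.* The bound on $t_N(V_i)$ is in Lemma 8.2(c). Take $\eta$ smaller than the radii of the $O_i$, and so small that Lemma 8.4 holds and the $G_i$ are disjoint for large $N$. Let $G=\bigcup_i(G_i\cap O_i)$.

Lemma 8.3 gives $\Pi_N(G^c)\le\exp(-c\,\ell^{-6d/5})$. The total mass of $\mu_N$ is then at most $2\sum_i\mu_N(G_i)\le\exp(C\ell^{-d/2})$. Hence, with a smaller $c$,
$$\mu_N(G^c)\le\exp(-c\,\ell^{-6d/5}).$$
This is negligible beside $e^{t_N(V_i)}\ge\exp(-C\ell^{-d/2})$. The sets $G_i$ and $O_i$ agree on $G$, so Theorem 3.1 follows from Lemma 8.4.

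Both corrections are bounded everywhere by $\exp(C\ell^{-d/2})$. Indeed, $W$ is bounded, $K_N$ has trace norm $O(\ell^{-d/2})$, and $\log|\det(I-A)|$ is at most the trace norm of $A$. The integrals of the corrections over $G^c$ therefore tend to zero. By Lemma 8.4, their integrals over $O_i$ tend to $\alpha_i$ and $1$ respectively. The radii of the $O_i$ can be taken arbitrarily small, which proves Theorem 4.1. □

### 8.5 Growth of the Trace

**Lemma 8.5** (Trace)**.** *For each $V\in C^\infty(\overline{\mathcal D})$,*
$$t_N(V)=\int_{\ell^2}^\infty\int_{\mathcal D}V(x)\,p_t(x,x)\,dx\,dt+O(\ell^{2-d}). \tag{7}$$

*Proof.* By cyclicity, $t_N(V)$ is the trace of the finite rank operator $JRVK$ on $L^2$. Split $K=K'+K''$, where
$$K'=\int_0^{\ell^2}e^{-tL}\,dt,\qquad K''=e^{-\ell^2L}K .$$
Since $\|p_t(x,\cdot)\|_{L^2}^2=p_{2t}(x,x)$, (F6) gives $\|K'(x,\cdot)\|_{L^2}\lesssim\ell^{2-d/2}$. Thus $RVK'$ has Hilbert–Schmidt norm $O(N^{1/2}\ell^{2-d/2})$. By Lemma 8.2(c), $\operatorname{tr}(JRVK')=O(\ell^{2-d})$.

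Let $e_k$ be $L^2$-orthonormal eigenfunctions of $L$. Then
$$\operatorname{tr}(JRVK'')=\sum_k\lambda_k^{-1}e^{-\ell^2\lambda_k}\langle e_k,S(Ve_k)\rangle_{L^2}.$$
Replacing $S$ by $I$ gives the integral in (7). Elliptic regularity gives $\|Ve_k\|_H\lesssim\lambda_k^{s/2}$. By Lemma 8.2(a), and since $s\ge2$, the error in this replacement is at most
$$C\sum_k\lambda_k^{-1}(\ell^2\lambda_k)^{s/2}e^{-\ell^2\lambda_k}\lesssim\ell^2\sum_ke^{-\ell^2\lambda_k/2}\lesssim\ell^{2-d}.\qquad\square$$

*Proof of Theorem 3.2.* (i) For $d=1$, $K$ is trace class, and (7) gives $t_N(V_i)\to\operatorname{tr}(KV_i)$. Combine Theorem 3.1 with (F5).

(ii) For $d=2$, (7) and (F6) give
$$t_N(V_i)=\frac{T_i}{2\pi}\log\frac1\ell+O(1).$$
Hence $\mu_N(O_i)\asymp\ell^{-T_i/(2\pi)}$, and normalising gives the claim.

(iii) Invariance under grid translations makes the diagonal of $K_N$ constant. The grid average of a smooth periodic function differs from its integral by $O(h^2)$, so
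$$t_N(V_i)=\big(T_i+O(h^2)\big)\operatorname{tr}K_N .$$
By (7), $\operatorname{tr}K_N=t_N(1)\lesssim\ell^{-1}$.

For the lower bound, take the $e_k$ to be the real Fourier basis. By stationarity, it is orthogonal in $H$ as well as in $L^2$. Therefore
$$\langle e_k,Se_k\rangle_{L^2}=\frac{\langle e_k,Se_k\rangle_H}{\|e_k\|_H^2}\ge0 .$$
By Lemma 8.2(a), this quantity is at least $1/2$ when $\lambda_k\le c\,\ell^{-2}$. Hence
$$\operatorname{tr}K_N=\sum_k\lambda_k^{-1}\langle e_k,Se_k\rangle_{L^2}\ge\frac12\sum_{\lambda_k\le c\ell^{-2}}\lambda_k^{-1}\asymp\ell^{-1}.$$
Since $h^2/\ell\to0$, we have $t_N(V_i)=T_i\operatorname{tr}K_N+o(1)$. Theorem 3.1 completes the proof. □

*Proof of Corollary 5.1.* For (a), Theorem 3.2 shows that $\Pi_N^\theta$ converges weakly to the point mass at $u_*^\theta$.

For (b), the likelihood is bounded above, and is bounded away from zero near each solution. Hence $\int p(y\mid u,\theta)\,\mu_N^\theta(du)$ is of order $\ell^{-T_*(\theta)/(2\pi)}$ in case (ii), and of order $\exp\{T_*(\theta)\operatorname{tr}K_N\}$ in case (iii). Comparing these orders over the finitely many $\theta$ proves the claim.

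Part (c) follows by applying the second limit in Theorem 4.1 to the likelihood. □
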